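# Almost-Rational Learning of Nash Equilibrium: A Short Proof from the Bound on Paradigm Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2012) states that Bayesian learners in a finite game, repeated with discounting, approach Nash equilibrium if they occasionally discard failing beliefs. His assumptions bound the probability of such a revision from above over every horizon, and from below when a belief is failing. This paper gives a short proof from those two bounds alone. For any desired accuracy, if the model's tolerance is small enough, then almost surely beliefs and play are eventually within that accuracy of the set of exact Nash equilibria. The upper bound is a strong assumption, and the theorem is false if it is imposed only over a single revision window. In that variant, convergence from any given priors can be restored by tailoring the revision distributions, provided that responses are continuous and nearly optimal after every history. *Journal of Economic Literature* Classification: C73; D83.

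Key Words: Repeated games; Nash equilibrium; Bayesian learning; paradigm shifts; zero–one law.

## 1 Introduction

Kalai and Lehrer (1993a) show that Bayesian learning leads to approximate Nash play when the true distribution of play is absolutely continuous with respect to each player's belief. Sandroni (1998) weakens this to absolute continuity with respect to a nearby belief. Such conditions are hard to secure in advance (Nachbar 1997, Foster and Young 2001), and one response is to let players replace failing beliefs at random (Foster and Young 2003). Norman (2012) adds these "paradigm shifts" to the Bayesian model, and his Theorem 1 asserts convergence in probability to Nash equilibrium. Which of his assumptions produce the convergence?

His argument, the only earlier one I know, is a random search. It takes a fixed point of the response map, bounds the probability that all players draw beliefs near it, constructs perturbed beliefs that stop further shifts, and counts repeated attempts. It also calls on the merging theorem of Blackwell and Dubins (1962).

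This paper dispenses with the search. The probability that a player will ever shift again must tend to zero or one. Norman's upper bound excludes one, and his lower bound then implies that the player's belief eventually never fails. No fixed point is needed, nor any property of the response functions or of the distribution of new beliefs. The rest consists of two classical arguments, both given in full: Lemma 1 follows Blackwell and Dubins, and Lemma 2 follows Kalai and Lehrer (1993b). Applying them to perturbed beliefs is Sandroni's idea. The convergence obtained is almost sure.

The interpretation of the upper bound matters. I take it as printed, for every horizon. So read, it restricts the priors as well as the revision rule, and the theorem does not show that shifts rescue arbitrary priors. One might instead impose the bound over a single revision window. I do not prove the theorem under that reading, because it is then false. Section 4 gives a counterexample and a repair, neither of which is needed for the main proof.

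## 2 Bayesian Learning and the Shift Assumptions

A finite $n$-person game $G$, with action profiles $X=\prod_i X_i$ and payoffs $u_i$, is repeated with perfect monitoring to give $G^\infty$. Let $H$ be the set of finite histories. For a path $\omega\in X^{\mathbb N}$, write $\bar\omega^m$ for its first $m$ rounds, and let $\mathcal I_m$ be the σ-algebra that those rounds generate.

A *behavior strategy* is a map $a_i:H\to\Delta(X_i)$. The space $\Sigma=\prod_i\Sigma_i$ of strategy profiles is compact and metrizable under pointwise convergence. A profile $a$ induces a law $\mu_a$ on paths, and $\mu_a(h)$ is the probability that play begins with $h$. The *continuation* of $a$ after $h$ is $a_h(g)=a(hg)$. With discount factors $\rho_i\in(0,1)$, payoffs are

$$U_i(a)=(1-\rho_i)\int\sum_{m\ge1}\rho_i^{m-1}u_i(\omega^m)\,d\mu_a .$$

A strategy is an *ε-best response* if no alternative gains more than $\varepsilon$. Closeness of play is measured by Sandroni's *weak distance*, the pseudometric

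$$d(a,a')=\sum_{m\ge1}2^{-m}\max_{E\in\mathcal I_m}|\mu_a(E)-\mu_{a'}(E)| .$$

Both $U_i$ and $d$ are continuous, being uniformly convergent series of continuous functions.

A *state* consists of a profile $a$ and, for each player, a *belief* $b^i\in\Sigma$ with $b^i_i=a_i$. Fix a tolerance $\varepsilon\in(0,1)$. Call player $i$ *content* if there is a profile $k$ with $k_i=a_i$, called a *witness*, such that

- $a_i$ is an $\varepsilon$-best response to $k_{-i}$;
- $d(k_h,b^i_h)\le\varepsilon$ for every $h\in H$;
- $\mu_a\ll\mu_k$, that is, every $\mu_k$-null set is $\mu_a$-null.

This is Norman's condition that $a$ be *ε-absolutely continuous* with respect to $b^i$, written for the continuation game.[1]

The proof uses one textbook result, Lévy's upward theorem in its dominated form (Durrett 2019, Section 4.6):

**(L)** If $Y_m\to Y$ almost surely, $\sup_m|Y_m|$ is integrable, and $\mathcal G_m\uparrow\mathcal G_\infty$ are σ-algebras, then $\mathrm E(Y_m\mid\mathcal G_m)\to\mathrm E(Y\mid\mathcal G_\infty)$ almost surely.

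**Lemma 1** *If player $i$ is content, then $\limsup_m d(a_{\bar\omega^m},b^i_{\bar\omega^m})\le\varepsilon$ for $\mu_a$-almost every $\omega$.*

**Proof.** Let $k$ be a witness, and take expectations under $\mu_k$. Put $Z=d\mu_a/d\mu_k$ and $Z_m=\mathrm E(Z\mid\mathcal I_m)$, so that $Z_m\to Z$ by (L). Where $Z_m>0$, the law $\mu_a(\cdot\mid\bar\omega^m)$ has density $Z/Z_m$ with respect to $\mu_k(\cdot\mid\bar\omega^m)$. Since $d$ is at most the total variation distance,

$$d(a_{\bar\omega^m},k_{\bar\omega^m})\le\frac{\mathrm E\big((Z-Z_m)^+\mid\mathcal I_m\big)}{Z_m}.$$

The numerator tends to zero by (L), because $(Z-Z_m)^+\le Z$. These limits also hold $\mu_a$-almost surely, and $\mu_a(Z>0)=1$, so the ratio tends to zero $\mu_a$-almost surely. Now use $d(k_h,b^i_h)\le\varepsilon$. ■

The second lemma passes from nearly correct predictions to equilibrium play.

**Lemma 2** *For every $\delta>0$ there is a $\gamma>0$ with the following property. Let $a\in\Sigma$, and suppose that for each $i$ there is a profile $k^i$ such that $k^i_i=a_i$, $d(a,k^i)\le\gamma$, and $a_i$ is a $\gamma$-best response to $k^i_{-i}$. Then $d(a,e)<\delta$ for some Nash equilibrium $e$ of $G^\infty$.*

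**Proof.** Otherwise take counterexamples with $\gamma\to0$ and pass to a convergent subsequence. In the limit, $a$ is at distance at least $\delta$ from every equilibrium, each $a_i$ is a best response to $k^i_{-i}$, and $\mu_{k^i}=\mu_a$. In particular, $k^i(h)=a(h)$ whenever $\mu_a(h)>0$.

Set $e(h)=a(h)$ at those histories. Any other history $h$ has a first round in which some player used an action to which $a$ gave probability zero. Let $i$ be the lowest-numbered such player in that round, and set $e(h)=k^i(h)$. Then $\mu_e=\mu_a$.

If $i$ plays any $s_i$ against $e_{-i}$, only he can be the first to leave the support of $a$. Thus $e_{-i}$ and $k^i_{-i}$ agree at every history reached with positive probability, and

$$U_i(s_i,e_{-i})=U_i(s_i,k^i_{-i})\le U_i(k^i)=U_i(e).$$

So $e$ is an equilibrium with $d(a,e)=0$, a contradiction. ■

It remains to describe the learning process. Let $\mathcal F_t$ record everything through date $t$, and let $(a^t,b^{1,t},\dots,b^{n,t})$ be the state of continuation strategies and beliefs at that date. Given $\mathcal F_t$, the next action profile $x$ has law $\prod_i a_i^t(\varnothing)$. At date $t+1$ each player then does one of two things. He may update, so that $b^{i,t+1}=(b^{i,t})_x$. Or he may undergo a *paradigm shift*: he draws a new forecast $c\in\Sigma_{-i}$ from a distribution $f_i$, which may depend on the history, and adopts the strategy $A_i(c)$.

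Let $\pi_i^{t,\tau}$ be the probability, given $\mathcal F_t$, that $i$ shifts within the next $\tau$ periods. Norman assumes the following for all $i$, $t$ and $\tau$, with a constant $\underline\pi>0$ and a window $\bar\tau$ that may depend on the state.

**(P1)** $\pi_i^{t,\tau}\le\varepsilon$.

**(P2)** $\pi_i^{t,\bar\tau}\ge\underline\pi$ if $i$ is not content at $t$.

**(P3)** $\pi_i^{t,\tau}=0$ if $i$ is content at $t$.

He also takes $A_i$ to be a continuous $\eta$-best response function, with $\eta<\varepsilon/2$ in his proof. Finally, he takes $f_i$ to be *flexible*: every $d$-ball of radius $\nu$ in the set of beliefs $(A_i(c),c)$ has probability at least some $f_*(\nu)>0$. Theorem 1 needs only (P1) and (P2).

[1] The sentence defining $\ll$ in Norman (2012) reverses the implication. I use the standard meaning, which his notation and his appeal to Blackwell and Dubins require.

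## 3 Convergence to Equilibrium

The distance of play and beliefs from equilibrium at date $t$ is

$$D_t=\inf_e\,\max\{d(a^t,e),\,d(b^{1,t},e),\dots,d(b^{n,t},e)\},$$

where $e$ ranges over the Nash equilibria of $G^\infty$. As in Norman's proof, convergence means that any accuracy is attained when the tolerance is small, and the nearby equilibrium may vary with the date. He uses one letter for both accuracy and tolerance. Example 1 below shows that they must be distinguished.

**Theorem 1** *For every $\delta>0$ there is an $\varepsilon_0>0$, depending only on $\delta$, $G$ and the discount factors, such that the following holds. If $\varepsilon\le\varepsilon_0$ and the process satisfies (P1) and (P2), then almost surely $D_t\le\delta$ for all large $t$. In particular,*

$$\lim_{t\to\infty}\Pr(D_t>\delta)=0 .$$

*The same is true if (P1) is replaced by the assumption that there are almost surely finitely many shifts.*

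**Proof.** Take $\gamma$ from Lemma 2 for the accuracy $\delta/2$, and let $\varepsilon_0=\min\{\gamma/3,\delta/4,1/2\}$.

Fix $i$, and let $S_t$ be the event that $i$ shifts after date $t$. These events decrease to the event $S$ that he shifts infinitely often. By (L),

$$\sup_\tau\pi_i^{t,\tau}=\Pr(S_t\mid\mathcal F_t)\longrightarrow\mathbf 1_S\quad\text{almost surely.}$$

Under (P1) the limit is at most $\varepsilon<1$, so it is zero. Under the alternative assumption it is zero by hypothesis. The left side therefore eventually stays below $\underline\pi$, and (P2) forces $i$ to be content. Hence, almost surely, *from some date on nobody shifts and everybody is content.*

Next fix a date $T$, and let $N_T$ be the event that nobody shifts after $T$. Until someone shifts, actions are drawn from $a^T$. Multiplying the successive conditional probabilities gives, for every $h$,

$$\Pr(N_T\text{ and play after }T\text{ begins with }h\mid\mathcal F_T)\le\mu_{a^T}(h).$$

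This inequality extends from cylinders to all measurable sets of paths. So on $N_T$, later play almost surely avoids the null set in Lemma 1 for any player who is content at $T$.[2] Taking the union over $T$ and using the previous paragraph,

$$\limsup_t d(a^t,b^{i,t})\le\varepsilon\quad\text{for all }i,\text{ almost surely.}$$

Thus at every sufficiently late date $t$, each player has $d(a^t,b^{i,t})\le2\varepsilon$ and has a witness $k^i$. It follows that $d(a^t,k^i)\le3\varepsilon\le\gamma$. Lemma 2 gives an equilibrium $e$ with $d(a^t,e)<\delta/2$, and then $d(b^{i,t},e)<\delta/2+2\varepsilon\le\delta$ for every $i$. ■

[2] The inequality in Lemma 1 is a Borel condition on the state and the path, and does not mention the witness. No measurable choice of witnesses is needed.

## 4 The Scope of the Assumptions

This section shows why the theorem is stated as it is. The examples use the two-player game $\Gamma_K$, where $K>0$, $X_i=\{0,1\}$, $\rho_i=1/2$ and

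$$u_1(x)=x_1(Kx_2-1),\qquad u_2(x)=-Kx_2 .$$

Each player can guarantee zero. Hence in any equilibrium player 2 always plays 0 on the path, and then so does player 1.

They also use the standard *logit response*, which exists in every game. Let $Q_i(c,x_i)$ be the best payoff against $c$ among strategies that open with $x_i$, and let $A_i(c)(h)(x_i)$ be proportional to $\exp(\beta Q_i(c_h,x_i))$. This map is continuous. Each choice loses at most $\beta^{-1}\log|X_i|$ in expected $Q_i$, so the total loss after any history is at most $\beta^{-1}\log|X_i|/(1-\rho_i)$. Take $\beta$ large enough that this is at most $\eta$, where $0<\eta<\varepsilon/2$.

**Example 1** *Under all of the assumptions of Section 2, play need not come within $\varepsilon$ of an $\varepsilon$-Nash equilibrium, where $\varepsilon$ is the tolerance.*

Take $\varepsilon<1/6$ and $K=4/\varepsilon$. Player 2 responds to every forecast by always playing 0, and his belief is correct. Player 1 expects $x_2=1$ independently with probability $\varepsilon/2$ in each round. His logit response plays 1 independently with some probability $q\ge1-\eta$.

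Player 2 is content, with witness $a$. For player 1, let $k_2$ follow his forecast for $m$ rounds and then play 0, where $2^{-m}\le\varepsilon/2$. His loss against $k_2$ is at most $\eta+2^{-m}\le\varepsilon$, and

$$d(k_h,b^1_h)\le\sum_{\ell\ge1}2^{-\ell}\,\ell\varepsilon/2=\varepsilon,\qquad \mu_k\ge(1-\varepsilon/2)^m\mu_a .$$

So he too is content. The state is stationary, and the process without shifts satisfies (P1)–(P3).

Now $u_1+u_2\le-x_1$, while any $\varepsilon$-Nash equilibrium $e$ has $U_1(e)+U_2(e)\ge-2\varepsilon$. Hence $e_1$ opens with action 1 with probability at most $4\varepsilon$, and $d(a^t,e)\ge q-4\varepsilon>\varepsilon$ at every date. ■

Turn now to (P1). It implies that, with probability at least $1-n\varepsilon$, nobody ever shifts. It is therefore tempting to require it only for $\tau=\bar\tau$, which is the only case that Norman's argument uses. The next result shows that this is not enough.

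Note first that when $A_i$ is continuous, any fixed distribution with full support on $\Sigma_{-i}$ is flexible. Indeed, finitely many open $\nu/2$-balls cover the compact set of beliefs $(A_i(c),c)$. Each has positive probability, and every $\nu$-ball contains one of them.

**Proposition 1** *Let $\varepsilon<1/2$. In $\Gamma_2$, with any continuous response functions, there are a prior for player 1 and a flexible $f_1$ such that every process with $\pi_1^{t,1}\le\varepsilon$ for all $t$ has*

$$\Pr(D_t=1)\ge1-2\varepsilon\quad\text{for all }t.$$

*With logit responses, one such process satisfies (P2), (P3), and (P1) for $\tau=\bar\tau=1$. In that process, at every date, play itself is at distance at least $1-\eta$ from every equilibrium with probability at least $1-2\varepsilon$.*

**Proof.** Take a dense sequence in $\Sigma_2$ in which every term recurs infinitely often. Alter its $m$th term to play 1 at all histories of length at least $m$. The altered sequence $(c^m)_{m\ge1}$ is still dense, so $f_1(c^m)=2^{-m}$ defines a flexible distribution. Let the prior forecast be "always 1."

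The forecast at date $t$ is "always 1" unless a shift at some date $s\le t$ drew an index $m>t-s$. That has probability at most

$$\sum_{s=1}^t\varepsilon\,2^{-(t-s)}\le2\varepsilon .$$

When the forecast is "always 1," the belief is at distance 1 from every equilibrium. The logit response then plays 1 with probability at least $1-\eta$, which gives the claim about play.

For the particular process, construct player 2's prior and $f_2$ in the same way with "always 0." Let each player shift independently with probability $\varepsilon$ at every date. Consider any state that is reached. After every sufficiently long $h$, player 1 expects 1 and player 2 expects 0. Yet player 2 plays 0, and player 1 plays 1, each with probability at least $1-\eta$. So $d(a_h,b^i_h)\ge1-\eta>\varepsilon$ for both players. By Lemma 1 nobody is ever content. Thus (P2) holds with $\underline\pi=\varepsilon$, and (P3) holds vacuously. ■

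One step of the random-search argument that fails here is the use of the mixture $(1-\eta)b^i_j+\eta a_j$ as a witness. If it is mixed history by history, it stays near the belief but need not give absolute continuity. If it is mixed once at the outset, it gives absolute continuity but its continuations need not stay near the belief.

Suitably chosen flexible distributions do give convergence from any given priors, without (P1). The construction uses a Bayesian mixture that contains the responses to itself, an idea that Leike, Taylor, and Fallenstein (2016) implement with reflective oracles.

**Proposition 2** *Suppose that each $A_i$ is continuous, and that $A_i(c)_h$ is an $\varepsilon$-best response to $c_h$ for all $c$ and $h$. For any priors there are flexible distributions $f_i$, depending on the priors and the response functions, with the following property. If content players never shift at the next date, then there are almost surely finitely many shifts. If also (P2) holds and $\varepsilon\le\varepsilon_0$, the conclusion of Theorem 1 follows.*

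**Proof.** For $s\in\Sigma_j$, let $p(s,h)$ be the product of the probabilities that $s$ gives to $j$'s actions along $h$. Then $\mu_a(h)=\prod_jp(a_j,h)$. Choose a countable dense set $C_j\subset\Sigma_{-j}$ containing $j$'s prior forecast.

Given $z\in\Sigma$ and an index $r=(g,c)\in H\times(C_j\cup\{*\})$, define a strategy $s_j^r$ as follows. From history $g$ onward it plays $A_j(c)$, with $*$ standing for $(z_{-j})_g$. At all other histories it mixes uniformly. Fix positive weights $w_r$ summing to one, and put

$$\Phi_j(z)(h)=\frac{\sum_rw_r\,p(s_j^r,h)\,s_j^r(h)}{\sum_rw_r\,p(s_j^r,h)} .$$

The terms with $g=h$ make the denominator positive, and both series converge uniformly in $z$. So $\Phi:\Sigma\to\Sigma$ is continuous. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Take $z=\Phi(z)$. Induction on the length of $h$ gives

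$$p(z_j,h)=\sum_rw_r\,p(s_j^r,h).$$

At history $h$, let $f_i$ put probability $1/2$ on $(z_{-i})_h$ and spread the rest over $C_i$ with fixed positive weights. This is flexible.

Suppose that $i$ has drawn the first option and has not shifted since. At the current history $h$, of length $t$, his forecast is $(z_{-i})_h$. Each opponent's strategy is $a_j^t=(s_j^r)_h$, where $r$ records when he adopted it and against which forecast. Almost surely $p(s_j^r,h)>0$, and for every $h'$,

$$p((z_j)_h,h')\ge p(z_j,hh')\ge w_r\,p(s_j^r,h)\,p(a_j^t,h').$$

Multiplying over opponents shows that $\mu_{b^{i,t}}$ is at least a positive multiple of $\mu_{a^t}$. By the assumption on $A_i$, the belief $b^{i,t}$ is therefore its own witness. So $i$ stays content and never shifts again, whatever the others draw.

Each shift is thus a player's last with conditional probability at least $1/2$, and he almost surely shifts finitely often. The final sentence of Theorem 1 completes the proof. ■

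For example, Proposition 2 applies to logit responders who shift with probability $\varepsilon$ per period exactly when they are not content. Its revision distributions use information about the opponents, so they supply a grain of truth at the moment of revision. Proposition 1 shows that flexibility alone does not.
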